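\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\xor}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\cut}{cut}

\title{Maximizing Submodular Hamming Distances from Their Sum:\\
The Thresholds $\sqrt{3}-1$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a sum of submodular Hamming distances, each with
its own polymatroid, can be maximized when only the sum can be
evaluated. Without constraints, the threshold for randomized algorithms
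is $\sqrt3-1\approx0.732$. Under cardinality, matroid independence or
matroid base constraints it is $1/2$. In both cases a polynomial number
of queries comes within any fixed $\epsilon$ of the threshold, even if
the reference sets are unknown. Exceeding it by $\epsilon$ takes
exponentially many queries, even if they are known. The previous
hardness bounds were $3/4$ and $1-1/e$. Unless
$\mathrm{NP}=\mathrm{RP}$, the same two thresholds apply to
polynomial-time algorithms that are handed a circuit for the sum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning tasks call for a solution that is far from several given
ones. Gillenwater, Iyer, Lusch, Kidambi and Bilmes~\cite{shm} proposed
measuring such distances with submodular functions, so that repeated
differences of one kind count for less than differences of many kinds.
Their hardness bounds and approximation guarantees for the resulting
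problem are far apart. We close the gap for algorithms that work by
evaluating the objective.

Let $V$ be a set of $n$ elements, and write
$f(X\mid Y)=f(X\cup Y)-f(Y)$. A function $f:2^V\to\mathbb{R}$ is a
\emph{polymatroid} if $f(\emptyset)=0$ and every gain $f(v\mid Y)$ is
nonnegative and nonincreasing in $Y$. It is \emph{positive} if it
vanishes only at $\emptyset$. In that case $f(A\xor B)$ is a metric,
called a \emph{submodular Hamming metric}. Given positive polymatroids
$f_1,\dots,f_m$, reference sets $\B=(B_1,\dots,B_m)$ and a constraint
$\C\subseteq2^V$, the problem is
\begin{equation}
\text{SH-max:}\qquad \OPT=\max_{A\in\C}F(A),\qquad
F(A)=\sum_{i=1}^m f_i(A\xor B_i).
\end{equation}
The $f_i$ may differ. This is the \emph{heterogeneous} case
of~\cite{shm}, as opposed to the \emph{homogeneous} case of a single
$f$. The cardinality constraints are $|A|\le k$, $|A|=k$ and $|A|\ge k$.

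Two kinds of access appear in~\cite{shm}. The assumption stated in its
Section~4, on minimization, is an oracle for $F$ together with
knowledge of $\B$. We call an oracle for $F$ an \emph{objective
oracle}. Its algorithm \textsc{Union-Split} uses more, since it
evaluates the $f_i$ on sets other than $A\xor B_i$. We call oracles for
the individual $f_i$ \emph{component oracles}. For SH-max, the hardness
bounds of~\cite{shm} are $3/4$ without constraints and $1-1/e$ under a
cardinality constraint, while \textsc{Union-Split} achieves $1/4$ and
$1/(2e)$.

With component oracles those hardness bounds are tight. As we explain
in Section~\ref{sec:properties}, this follows from the algorithms of
Buchbinder et al.~\cite{bfns} and Chekuri et al.~\cite{cvz}. Neither
algorithm can be run with an objective oracle. There, the better of a
set and its complement gives $1/2$ in the unconstrained setting,
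because $F(A)+F(V\setminus A)\ge\sum_if_i(V)$. We know of no earlier
guarantee above $1/2$ and no earlier hardness bound below $3/4$.

\begin{table}[t]
\centering
\caption{Hardness of heterogeneous SH-max, up to any fixed
$\epsilon>0$. The new bounds (bold) hold when $\B$ is known and every
subset of $V$, feasible or not, may be queried.}
\label{tab:hard}
\begin{tabular}{|l|c|c|}\hline
 & Unconstrained & Cardinality\\\hline
Component oracles~\cite{shm} & $3/4$ & $1-1/e$\\\hline
Objective oracle & $\boldsymbol{\sqrt3-1}$ (Theorem~\ref{thm:uc-hard})
 & $\boldsymbol{1/2}$ (Theorem~\ref{thm:card-hard})\\\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Polynomial-time guarantees for SH-max, in expectation for
randomized algorithms.}
\label{tab:alg}
\begin{tabular}{|l|c|c|c|}\hline
 & Access & Unconstrained & Cardinality\\\hline
\textsc{Union-Split}~\cite{shm} & $f_i$, $\B$ & $1/4$ & $1/(2e)$\\\hline
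Reduction to~\cite{bfns,cvz} & $f_i$, $\B$ & $3/4$ & $1-1/e-\epsilon$\\\hline
\textsc{Noisy-Search} (Theorem~\ref{thm:uc-alg}) & $F$ only
 & $\sqrt3-1-\epsilon$ & --\\\hline
\textsc{Swap-Search} (Theorem~\ref{thm:card-alg}) & $F$ only
 & $1/2-\epsilon$ & $1/2-\epsilon$\\\hline
\end{tabular}
\end{table}

Our main contribution is that, with an objective oracle, the threshold
for unconstrained SH-max is exactly $\sqrt3-1$. The lower bound needs
only $O(\log(1/\epsilon))$ reference sets, all of them public. The
matching algorithm uses neither $\B$ nor $m$. We also prove that under
a cardinality constraint no efficient algorithm beats the factor $1/2$
of plain local search. This settles, for objective oracles, the matroid
independence and base constraints that~\cite{shm} left for future work.
Tables~\ref{tab:hard} and~\ref{tab:alg} list the bounds. Our algorithms
cover the homogeneous case as well, but our lower bounds use distinct
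$f_i$.

Section~\ref{sec:applications} describes where objective oracles arise,
and Section~\ref{sec:properties} collects the structural facts we need.
Section~\ref{sec:hardness} proves the lower bounds, and
Section~\ref{sec:algorithms} gives the algorithms that match them.

\section{Applications}
\label{sec:applications}

\textbf{Diverse $k$-best and loss-augmented inference}: Both uses of
SH-max in~\cite{shm} add a submodular model score to one or more
distances. When the score is a positive polymatroid, it is one more
term with reference set $\emptyset$, and the instance is in general
heterogeneous. A generic search procedure, such as greedy selection,
annealing or an evolutionary method, sees only the total score of each
candidate. Our lower bounds limit the worst-case guarantee of every
such procedure for SH-max. They show that an interface exposing the
separate terms is strictly more powerful.

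\textbf{Submodular Max-SAT}: Azar, Gamzu and Roth~\cite{agr} ask for a
truth assignment that maximizes a polymatroid of the satisfied clauses.
If any set of clauses may be queried, the optimal factor is
$3/4$~\cite{agr,bfns}. Suppose instead that one can only try a complete
assignment and observe its value. Our results show that the threshold
is then $\sqrt3-1$; see Section~\ref{sec:properties}.

\textbf{Queries restricted to bases}: Complete assignments are the
bases of a partition matroid with parts of size two. The closest work
we know on such restrictions is the recent preprint~\cite{origin}. It
studies optimal approximation over matroids with feasible queries, and
its algorithm for queries restricted to bases is swap local search. The
classical guarantee of that algorithm is $1/2$~\cite{fnw}. For parts of
size two, we identify a strictly larger threshold. Our constrained
lower bound is related in spirit to~\cite{origin}, but it permits
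queries that violate the constraint, and its objective must decompose
over known reference sets.

\section{Properties of the objective}
\label{sec:properties}

Although $F$ need not be submodular, it is the restriction of a
polymatroid on $2n$ \emph{literals}. For $A\subseteq V$ and
$S\subseteq V\times\{0,1\}$, put
\begin{equation}
L(A)=\{(v,\ind_A(v)):v\in V\},\qquad
G(S)=\sum_{i=1}^m f_i\bigl(\{v:(v,1-\ind_{B_i}(v))\in S\}\bigr).
\end{equation}
Each summand of $G$ is a copy of $f_i$ on $n$ of the literals. So $G$
is a polymatroid, and $F(A)=G(L(A))$.

The functions $G\circ L$, for arbitrary polymatroids $G$, are exactly
the objectives of Submodular Max-SAT. In one direction, take a unit
clause for every literal. In the other, let $G(S)$ be the value of the
clauses that meet $S$. Our algorithms use only the representation
$F=G\circ L$, so both halves of the threshold $\sqrt3-1$ carry over to
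that problem.

Component oracles and $\B$ allow $G$ to be evaluated everywhere. The
$3/4$-approximation for Submodular Max-SAT~\cite{bfns} then applies to
unconstrained SH-max. Next consider a constraint
$k_1\le|A|\le k_2$. Allow at most one literal per element, at most
$k_2$ literals $(v,1)$, and at most $n-k_1$ literals $(v,0)$. Every
such set of literals extends to $L(A)$ for a feasible $A$. This is
polymatroid maximization under one matroid and two packing constraints,
which has a $(1-1/e-\epsilon)$-approximation~\cite{cvz}. These two
reductions give the second row of Table~\ref{tab:alg}.

An objective oracle reveals $G$ only on the sets $L(A)$. The next lemma
relates these values to one another. It adapts the standard exchange
argument for local search~\cite{fnw,lmns}.

\begin{lemma}\label{lem:exchange}
For every $R\subseteq V$ there are weights $w_v\ge0$ with
$\sum_vw_v=F(R)$ such that the following holds, where
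$M(A)=\sum_{v\notin A\xor R}w_v$. For every $A\subseteq V$ we have
$F(A)\ge M(A)$, and for every partition $\mathcal P$ of $A\xor R$,
\begin{equation}\label{eq:exchange}
\sum_{P\in\mathcal P}\bigl[F(A\xor P)-F(A)\bigr]\ \ge\ F(R)+M(A)-2F(A).
\end{equation}
\end{lemma}
\begin{proof}
Let $S=L(A)$ and $T=L(R)$. Insert the literals of $T$ in a fixed order,
and let $w_v$ be the gain in $G$ at the literal of $v$. By monotonicity
and submodularity, $F(A)\ge G(S\cap T)\ge M(A)$.

Let $S_P$ and $T_P$ be the literals of $S$ and $T$ that belong to
elements of $P$. Then
\[
F(A\xor P)-F(A)=G(T_P\mid S\setminus S_P)-G(S_P\mid S\setminus S_P).
\]
The first terms sum to at least
$\sum_PG(T_P\mid S)\ge G(S\cup T)-G(S)\ge F(R)-F(A)$. The subtracted
terms sum to at most $G(S)-G(S\cap T)\le F(A)-M(A)$, as one sees by
deleting the sets $S_P$ from $S$ one after another.
\end{proof}

The lower bounds use two ways of building polymatroids. Write
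$x_+=\max\{x,0\}$. For $\theta>0$, define the Huber function
\begin{equation}
\phi_\theta(d)=d^2-(|d|-\theta)_+^2 .
\end{equation}
It is even, convex and nonnegative, with
$\phi_\theta'(d)=2\med(-\theta,d,\theta)$.

\begin{lemma}\label{lem:g}
Let $g(u,y)=u+y-uy-\frac12\phi_\theta(u-y)$. If $u(\cdot)$ and
$y(\cdot)$ are additive set functions with values in $[0,1]$, then
$Y\mapsto g(u(Y),y(Y))$ is a polymatroid.
\end{lemma}
\begin{proof}
We have $g(0,0)=0$ and
\[
\partial_ug=1-\med(y-\theta,\,u,\,y+\theta),\qquad
\partial_yg=1-\med(u-\theta,\,y,\,u+\theta).
\]
On $[0,1]^2$ both derivatives are nonnegative and nonincreasing in both
variables. The gain of $v\notin Y$ is the integral of $\nabla g$ along
the fixed nonnegative vector $(u(\{v\}),y(\{v\}))$, starting from
$(u(Y),y(Y))$. It is therefore nonnegative and nonincreasing in $Y$.
\end{proof}

\begin{lemma}\label{lem:product}
If the set functions $p$ and $q$ are nonnegative, nonincreasing and
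supermodular, then so is $pq$. In particular,
$p(\emptyset)q(\emptyset)-pq$ is a polymatroid.
\end{lemma}
\begin{proof}
The decrease of $pq$ when $v$ is added to $Y$ equals
\[
[p(Y)-p(Y\cup v)]\,q(Y)+p(Y\cup v)\,[q(Y)-q(Y\cup v)].
\]
All four factors are nonnegative and nonincreasing in $Y$.
\end{proof}

\section{Hardness of maximization}
\label{sec:hardness}

As in the lower bounds of Feige, Mirrokni and Vondr\'ak~\cite{fmv} and
Vondr\'ak~\cite{symmetry}, we plant a good solution that typical
queries cannot detect. The difficulty is that we cannot hide it from
the individual $f_i$. Doing so would give a lower bound for component
oracles, contradicting Table~\ref{tab:alg}. In our instances the $f_i$
reveal the planted set openly, and their dependence on it cancels in
the sum.

The following notation is used throughout this section. Let $s\ge16$ be
a power of $4$, and let $\delta=1/s$. Let $h$ be a multiple of $s^3$,
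and divide a ground set of size $n=sh$ into $h$ \emph{cells} of size
$s$. A \emph{transversal} $H$ contains exactly one element of each
cell. Put
\[
u(A)=\frac{|A\cap H|}{h},\qquad y(A)=\frac{|A|}{n}.
\]
Only $u$ depends on $H$. We say that $A$ is \emph{typical} for $H$ if
$|u(A)-y(A)|\le\delta$.

\begin{lemma}\label{lem:hide}
Let $\C$ contain every transversal, and let $a,b>0$. Suppose that each
transversal $H$ has an SH-max objective $F_H$ with $F_H(H)\ge b$, all
with the same $\B$. Suppose also that a single function $F_0$ satisfies
$F_0\le a$ on $\C$, and $F_H(A)=F_0(A)$ whenever $A$ is typical for
$H$. Then for every randomized algorithm that makes at most $Q$
objective queries and outputs $\hat A\in\C$, there is an $H$ with
\[
\E F_H(\hat A)\le\Bigl(\frac ab+2(Q+1)e^{-2\delta^3n}\Bigr)
\max_{A\in\C}F_H(A).
\]
\end{lemma}
\begin{proof}
Choose $H$ uniformly. For fixed $A$, the value $u(A)$ is an average of
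$h$ independent indicators and has mean $y(A)$. By Hoeffding's
inequality, $A$ is atypical with probability at most
$2e^{-2\delta^2h}=2e^{-2\delta^3n}$.

Fix the algorithm's random choices and answer its queries with $F_0$.
This determines at most $Q$ queries and one output, independently of
$H$. If all of them are typical, the run on $F_H$ is identical and
achieves a ratio of at most $a/b$. Otherwise the ratio is at most $1$.
Apply a union bound, and average over $H$ and the random choices.
\end{proof}

\subsection{Unconstrained setting}

The plan is to make $F_H$ equal to a parabola in $y$ plus a bonus close
to $(u-y)^2$. The reference sets $\emptyset$ and $V$ supply the term
$-2uy$. The convex term $u^2$ comes from reference sets that separate
elements of $H$ from each other. Finally, Lemma~\ref{lem:g} lets us
remove the bonus on typical sets.

\begin{theorem}\label{thm:uc-hard}
For every $\epsilon\in(0,1/4)$ there are $c>0$ and
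$m=O(\log(1/\epsilon))$ such that, for infinitely many $n$, some fixed
sequence $\B$ of $m$ reference sets has the following property. Every
randomized algorithm for unconstrained heterogeneous SH-max that knows
$\B$ and makes at most $e^{cn}$ objective queries has expected value at
most $(\sqrt3-1+\epsilon)\OPT$ on some instance with these reference
sets.
\end{theorem}
\begin{proof}
Group the cells into $s^3$ \emph{blocks} of equal size, and label the
blocks by the binary strings of length $3\log_2s$. Let $C_j$ be the
union of the blocks whose $j$th bit is $1$. The reference sets are
$\emptyset$, $V$, all the $C_j$ and all the $V\setminus C_j$. Thus
$m=2+6\log_2s$. We attach polymatroids to these sets in three steps,
and let $f_i$ be the sum of those attached to $B_i$. Below, $u=u(A)$,
$y=y(A)$, and $\gamma\in[0,1/2]$ is a parameter.

\emph{Step 1: the cross term.} Take $g$ from Lemma~\ref{lem:g} with
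$\theta=\delta$. Attach $g(u(Y),y(Y))$ to both $\emptyset$ and $V$, and
attach $\gamma y(Y)$ to $V$. Together they contribute
\begin{equation}\label{eq:step1}
g(u,y)+g(1-u,1-y)+\gamma(1-y)
=1+u+y-2uy-\phi_\delta(u-y)+\gamma(1-y).
\end{equation}

\emph{Step 2: the convex term.} For a pair $e$ of elements, let
$c_e(Y)=\ind[Y\cap e\ne\emptyset]$, which is a polymatroid. A set
\emph{splits} $e$ if it contains exactly one element of $e$. For every
$B$,
\begin{equation}\label{eq:pair}
c_e(A\xor B)+c_e(A\xor(V\setminus B))=
\begin{cases}
2-\ind[A\text{ splits }e]&\text{if $B$ splits $e$},\\
1+\ind[A\text{ splits }e]&\text{otherwise.}
\end{cases}
\end{equation}
Define three families of pairs:
\begin{itemize}
\item $E_0$ consists of all pairs within a block;
\item $E_1$ consists of the pairs contained in $H$ that meet two
  different blocks;
\item $E_2$ consists of the pairs of $E_0$ that are not contained in $H$.
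\end{itemize}
For $e\in E_1$, choose a $C_j$ that splits $e$, and attach $c_e/h^2$ to
both $C_j$ and $V\setminus C_j$. For $e\in E_2$, attach $c_e/h^2$ to
both $\emptyset$ and $V$.

Let $\cut_E(A)$ count the pairs of $E$ that $A$ splits. The families
$E_1$ and $E_0\setminus E_2$ partition the pairs contained in $H$, so
\[
\cut_{E_1}(A)+\cut_{E_0}(A)-\cut_{E_2}(A)=h^2u(1-u).
\]
Also $2|E_1|=(1-\delta^3)h^2$. By~\eqref{eq:pair}, this step
contributes
\begin{equation}\label{eq:step2}
\frac{2|E_1|-\cut_{E_1}(A)+|E_2|+\cut_{E_2}(A)}{h^2}
=1-u+u^2+\xi_1(A),
\end{equation}
where $\xi_1(A)=-\delta^3+(|E_2|+\cut_{E_0}(A))/h^2$. Every block
contains $h/s^3$ elements of $H$, so $|E_2|$ and $\xi_1$ do not depend
on $H$. Since $|E_0|\le n^2/(2s^3)=\delta h^2/2$, we have
$|\xi_1|\le\delta$.

\emph{Step 3: positivity.} Attach $\delta|Y|/(mn)$ to every reference
set. This makes each $f_i$ positive. It contributes a term
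$\xi_2(A)\in[0,\delta]$ that does not depend on $H$.

Adding~\eqref{eq:step1}, \eqref{eq:step2} and $\xi_2$, and using
$u^2-2uy=(u-y)^2-y^2$, we obtain
\begin{equation}\label{eq:uc-instance}
F_H(A)=\underbrace{2+(\gamma+y)(1-y)+\xi_1(A)+\xi_2(A)}_{F_0(A)}
\ +\ (|u-y|-\delta)_+^2 .
\end{equation}
The function $F_0$ does not depend on $H$, and the last term vanishes
on typical sets. The parabola peaks at $y=(1-\gamma)/2$. At $A=H$ we
have $u=1$, $y=\delta$ and $(\gamma+\delta)(1-\delta)\ge\gamma$. So
Lemma~\ref{lem:hide} applies with
\begin{equation}\label{eq:ab}
a=2+\tfrac14(1+\gamma)^2+2\delta,\qquad b=3+\gamma-5\delta .
\end{equation}
For $\gamma=2\sqrt3-3$,
\[
\frac ab=\frac{6-2\sqrt3+2\delta}{2\sqrt3-5\delta}=\sqrt3-1+O(\delta).
\]
Choose $s=O(1/\epsilon)$ so that the error term is at most
$\epsilon/2$. Then take $c=\delta^3$ and $h$ large.
\end{proof}

\subsection{Constrained setting}

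A cardinality constraint confines the output to sparse sets, where the
bonus $u^2$ can double the objective. The algorithm may still query
dense sets, so we switch the bonus off on those.

\begin{theorem}\label{thm:card-hard}
Fix one of the constraint types $|A|\le k$, $|A|=k$ and $|A|\ge k$. For
every $\epsilon>0$ there is $c>0$ such that, for infinitely many $n$,
some $k$ and some fixed sequence $\B$ of $n+1$ reference sets have the
following property. Every randomized algorithm for constrained
heterogeneous SH-max that knows $\B$ and makes at most $e^{cn}$
objective queries, on arbitrary subsets of $V$, has expected value at
most $(1/2+\epsilon)\OPT$ on some instance with these reference sets.
\end{theorem}
\begin{proof}
First let the constraint be $|A|\le h$ or $|A|=h$. The reference sets
are $B_0=\emptyset$ and $B_v=\{v\}$ for $v\in V$. Put
$\eta=\sqrt\delta\le1/4$ and
\[
\lambda(y)=(1-y/\eta)_+,\qquad \alpha(u)=1-u+\phi_{2\eta}(u).
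\]
On $[0,1]$ both functions are nonnegative, convex and nonincreasing;
for the last property note that $\alpha'\le-1+4\eta\le0$. Hence
$\lambda(y(Y))$ and $\alpha(u(Y))$ satisfy the hypotheses of
Lemma~\ref{lem:product}. So do $1-u(Y)$ and $\ind[v\notin Y]$, and
therefore so do $p(Y)=(1-u(Y))\lambda(y(Y))$ and $Y\mapsto p(Y\cup v)$.
It follows that
\[
f_0(Y)=1-\alpha(u(Y))\lambda(y(Y)),\qquad
f_v(Y)=\frac{\ind[v\in H]}{h}
\Bigl(p(\{v\})-\ind[v\notin Y]\,p(Y\cup v)\Bigr)
\]
are polymatroids.

For $v\in H$ we have $p(\{v\})=p_1:=(1-1/h)\lambda(1/n)$, and
\[
f_v(A\xor\{v\})=\bigl(p_1-\ind[v\in A]\,p(A)\bigr)/h .
\]
Writing $u=u(A)$ and $y=y(A)$, these terms sum to
$p_1-u(1-u)\lambda(y)$. Add $\delta|Y|/(mn)$ to each of the $m=n+1$
functions to make them positive. As before, this contributes a term
$\xi(A)\in[0,\delta]$ that does not depend on $H$. Since
$\alpha(u)+u(1-u)=1-(u-2\eta)_+^2$,
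\begin{equation}\label{eq:card-instance}
F_H(A)=\underbrace{p_1+1-\lambda(y)+\xi(A)}_{F_0(A)}
\ +\ \lambda(y)\,(u-2\eta)_+^2 .
\end{equation}
The last term is nonzero only if $y<\eta$ and $u>2\eta$. Then
$u-y>\eta\ge\delta$, so $A$ is atypical.

Take $h$ large enough that $1-\eta\le p_1\le1$. A feasible set has
$y\le\eta^2$, so $F_0\le1+2\eta$ on $\C$. At the planted set,
\[
F_H(H)\ge p_1+\eta+(1-\eta)(1-2\eta)^2\ge2-5\eta .
\]
Apply Lemma~\ref{lem:hide} with $a=1+2\eta$ and $b=2-5\eta$, choosing
$s$ large, $c=\delta^3$, and then $h$ large.

Complementing every reference set replaces $F(A)$ by $F(V\setminus A)$.
This gives the result for the constraint $|A|\ge n-h$.
\end{proof}

The constraints $|A|\le k$ and $|A|=k$ describe the independent sets
and the bases of a uniform matroid. The theorem therefore covers both
kinds of matroid constraint.

\subsection{Objectives given as circuits}

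The lower bounds persist if the algorithm may inspect a program for
$F$. We follow the method of Dobzinski and Vondr\'ak~\cite{dv}, which
encodes the planted set by a list-decodable code. We use two known
results.
\begin{itemize}
\item For every fixed power of two $s$ and fixed $\zeta>0$, there are
  polynomial-time encodings of binary messages as words of polynomial
  length over $s$ symbols, with the following property. Given any word,
  one can list in deterministic polynomial time all messages whose
  encoding agrees with it in at least a $1/s+\zeta$ fraction of
  positions~\cite{gs}.
\item If a randomized polynomial-time algorithm finds, with constant
  probability, the satisfying assignment of every uniquely satisfiable
  formula, then $\mathrm{NP}=\mathrm{RP}$~\cite{vv}.
\end{itemize}

\begin{theorem}\label{thm:circuit}
Suppose that a heterogeneous SH-max instance is presented by $\B$ and a
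Boolean circuit that is promised to compute the rational-valued
function $F$. Let $\epsilon>0$ be fixed. Unless
$\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm
achieves an expected factor of $\sqrt3-1+\epsilon$ without constraints,
or $1/2+\epsilon$ under any of the three cardinality constraints.
\end{theorem}
\begin{proof}
Let $\rho$ be the threshold in question. By complementation we may
ignore the constraint $|A|\ge k$. In the corresponding construction,
fix $s$ so that $a/b\le\rho+\epsilon/2$. By~\eqref{eq:ab} we may take
$\gamma$ rational, and $\eta$ is rational already. Given $H$,
formulas~\eqref{eq:uc-instance} and~\eqref{eq:card-instance} can be
evaluated in polynomial time, and $F_0$ can be evaluated without $H$.

Let $\Phi$ be a formula with a unique satisfying assignment $z$. Encode
$z$ using $\zeta=\delta^2$. By repeating the codeword we may assume
that its length $h$ is a large multiple of $s^3$; decoding each copy
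separately preserves the listing property. Identify words of length $h$
with transversals, and let $H$ be the encoding of $z$.

We claim that $z$ can be found in polynomial time from $\Phi$ and any
atypical set $A$. For each sign $\sigma\in\{-1,1\}$, form $s^2$
transversals such that each element $v$ of each cell $K$ occurs in
exactly
\[
s+\sigma\bigl(s\,\ind_A(v)-|A\cap K|\bigr)
\]
of them. This is possible because these integers are nonnegative and
sum to $s^2$ over $K$. On average, the transversals agree with $H$ in a
fraction $\delta(1+\sigma(u(A)-y(A)))$ of the cells. For one of the
signs this exceeds $\delta+\delta^2$. So we find $z$ by list decoding
all $2s^2$ words and testing the messages against $\Phi$.

Now build the following circuit from $\Phi$. On input $A$ it runs this
procedure. If it finds $z$, it computes $H$ and returns $F_H(A)$.
Otherwise $A$ is typical, and it returns $F_0(A)=F_H(A)$. The circuit
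thus computes $F_H$ exactly.

An algorithm with expected factor $\rho+\epsilon$ exceeds the factor
$\rho+\epsilon/2$ with probability at least $\epsilon/2$. In that event
its output satisfies $F_H(\hat A)>a\ge F_0(\hat A)$. Then $\hat A$ is
atypical, and we recover $z$.
\end{proof}

\section{Approximation algorithms}
\label{sec:algorithms}

We now show that neither lower bound can be improved. Both algorithms
use only an objective oracle. Throughout, $R$ is an optimal solution,
and $w_v$ and $M$ are given by Lemma~\ref{lem:exchange}.

\subsection{Unconstrained setting}

In the proof of Theorem~\ref{thm:uc-hard}, the visible parabola peaks
at the density
\[
\tau=2-\sqrt3 .
\]
Our algorithm finds a center $X$ and then flips each element
independently with this same probability. Feige, Mirrokni and
Vondr\'ak~\cite{fmv} also output a random perturbation of a local
optimum. To choose the center we average gains over a range of noise
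rates, in the spirit of the non-oblivious search of Filmus and
Ward~\cite{fw}. Here the range extends past $1/2$, all the way to the
complement of $X$.

Let $N_t$ be a random set containing each element independently with
probability $t$. Let $\mu$ be the distribution on $[\tau,1]$ with
density $\frac{2\tau^2}{1-\tau^2}\,t^{-3}$. Define
\begin{equation}
d_v(X,N)=F\bigl(X\xor(N\cup v)\bigr)-F\bigl(X\xor(N\setminus v)\bigr).
\end{equation}
This is the gain from reversing the decision of $X$ on $v$ while the
other elements are perturbed by $N$. The next lemma says that $X$ is a
good center unless these gains point toward $R$.

\begin{lemma}\label{lem:noise}
For every $X\subseteq V$,
\[
\E F(X\xor N_\tau)\ \ge\ (\sqrt3-1)\OPT
-\frac{1-\tau^2}{2}\;\E_{t\sim\mu}\,\E\sum_{v\in X\xor R}d_v(X,N_t).
\]
\end{lemma}
\begin{proof}
Put
\[
\psi(t)=\E F(X\xor N_t),\qquad
D(t)=\E\sum_{v\in X\xor R}d_v(X,N_t),\qquad
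\beta=\sum_{v\in X\xor R}w_v .
\]
The expectation defining $\psi$ is multilinear in the inclusion
probabilities, so $\psi'(t)=\sum_{v\in V}\E\,d_v(X,N_t)$.

Apply~\eqref{eq:exchange} to $A=X\xor N_t$, with the partition into
singletons. Its left-hand side equals
\[
\sum_{v\in V}\bigl(\ind[v\in X\xor R]-\ind[v\in N_t]\bigr)\,d_v(X,N_t).
\]
Since $d_v(X,N_t)$ is independent of the event $v\in N_t$, this has
expectation $D(t)-t\psi'(t)$. On the right-hand side,
$\E M(A)=(1-t)(\OPT-\beta)+t\beta$. Therefore
\begin{equation}\label{eq:ode}
2\psi(t)-t\psi'(t)\ \ge\ (2\,\OPT-\beta)+t\,(2\beta-\OPT)-D(t).
\end{equation}
Lemma~\ref{lem:exchange} also gives the boundary condition
$\psi(1)=F(V\setminus X)\ge M(V\setminus X)=\beta$.

The left-hand side of~\eqref{eq:ode} equals $-t^3(\psi(t)/t^2)'$.
Multiplying by $\tau^2/t^3$ and integrating over $[\tau,1]$ yields
\begin{align*}
\psi(\tau)+\frac{1-\tau^2}{2}\,\E_{t\sim\mu}D(t)
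&\ge\tau^2\beta+\frac{1-\tau^2}{2}(2\,\OPT-\beta)
 +(\tau-\tau^2)(2\beta-\OPT)\\
&=(1-\tau)\OPT-\frac\beta2\,(\tau^2-4\tau+1).
\end{align*}
For $\tau=2-\sqrt3$, the coefficient of the unknown $\beta$ vanishes
and $1-\tau=\sqrt3-1$.
\end{proof}

It remains to find centers for which the error term is small, without
knowing $R$. \textsc{Noisy-Search} (Algorithm~\ref{alg:noisy}) does so
by running the regret matching rule of Hart and Mas-Colell~\cite{hm}
separately on each element.

\begin{algorithm}[t]
\caption{\textsc{Noisy-Search}}
\label{alg:noisy}
\begin{algorithmic}
\STATE \textbf{Input}: oracle for $F$, number of rounds $T$
\STATE $r_{v,0}\leftarrow0$ and $r_{v,1}\leftarrow0$ for all $v\in V$
\FOR{$j=1,\dots,T$}
  \STATE Independently for each $v$, draw $x_v\in\{0,1\}$ with
    $\Pr[x_v=i]\propto(r_{v,i})_+$ (uniformly if both weights are $0$)
  \STATE $X_j\leftarrow\{v:x_v=1\}$
  \STATE Draw $t\sim\mu$, and let $N$ be a fresh sample of $N_t$
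  \STATE $r_{v,1-x_v}\leftarrow r_{v,1-x_v}+d_v(X_j,N)$ for all $v\in V$
\ENDFOR
\STATE \textbf{Output}: $X_J\xor N_\tau$, for uniform
  $J\in\{1,\dots,T\}$ and a fresh sample $N_\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:uc-alg}
Let $\epsilon\in(0,1/2)$ and $T=\lceil n^2/\epsilon^2\rceil$. On every
unconstrained SH-max instance, \textsc{Noisy-Search} makes
$O(n^3/\epsilon^2)$ objective queries and returns a set of expected
value at least $(\sqrt3-1-\epsilon)\OPT$.
\end{theorem}
\begin{proof}
A round queries $Z=X_j\xor N$ and its $n$ neighbors, which gives the
query bound.

Fix $v$ and consider the potential $(r_{v,0})_+^2+(r_{v,1})_+^2$. In a
given round, let $\Delta=F(Z\cup v)-F(Z\setminus v)$. Then
$|\Delta|\le\OPT$, and $\Delta$ does not depend on $x_v$. If $x_v=0$,
the round adds $\Delta$ to $r_{v,1}$. If $x_v=1$, it adds $-\Delta$ to
$r_{v,0}$.

Condition on the earlier rounds, on $N$, and on all $x_{v'}$ with
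$v'\ne v$. Using $(r+d)_+^2\le(r_++d)^2$, the expected increase of the
potential is at most
\[
2\Delta\bigl(\Pr[x_v=0]\,(r_{v,1})_+-\Pr[x_v=1]\,(r_{v,0})_+\bigr)
+\Delta^2=\Delta^2 .
\]
The bracket is zero by the sampling rule. After $T$ rounds the expected
potential is thus at most $T\cdot\OPT^2$, and Jensen's inequality gives
$\E\,r_{v,i}\le\sqrt T\cdot\OPT$ for $i=0,1$.

The counter $r_{v,\ind_R(v)}$ is updated in exactly those rounds with
$v\in X_j\xor R$. Summing over $v$ and dividing by $T$,
\[
\E\sum_{v\in X_J\xor R}d_v(X_J,N_t)
=\frac1T\sum_{v\in V}\E\,r_{v,\ind_R(v)}
\le\frac{n}{\sqrt T}\,\OPT\le\epsilon\,\OPT,
\]
where on the left $t\sim\mu$ and $N_t$ are independent of $X_J$.
Averaging Lemma~\ref{lem:noise} over $X=X_J$ completes the proof.
\end{proof}

The algorithm performs $O(nT)$ arithmetic and sampling operations.
Sampling to precision $\epsilon/(nT)$ changes the output distribution
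by $O(\epsilon)$ in total variation, so the guarantee also holds in
polynomial time with random bits.

\subsection{Constrained setting}

Here the classical local search of~\cite{fnw} is already optimal, even
though $F$ need not be monotone or submodular. \textsc{Swap-Search}
starts from any feasible $A$. In each step it moves to the best
feasible set $A\xor P$ with $|P|\le2$, allowing $P=\emptyset$.

\begin{theorem}\label{thm:card-alg}
Let $\C$ be a cardinality constraint, or the family of independent sets
or of bases of a matroid given by an independence oracle. Let $n\ge2$
and $\epsilon\in(0,1/2)$. After $\lceil\frac n2\ln\frac1\epsilon\rceil$
steps, \textsc{Swap-Search} reaches a set of value at least
$(1/2-\epsilon)\OPT$. It is deterministic and makes
$O(n^3\log\frac1\epsilon)$ objective queries, all on feasible sets.
\end{theorem}
\begin{proof}
The constraint $|A|\ge k$ reduces to $|A|\le n-k$ by complementation,
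so it suffices to treat matroids. We first show that $A\xor R$ has a
partition into sets $P$ with $|P|\le2$ and $A\xor P\in\C$.

For bases $A$ and $R$, Brualdi's theorem~\cite{brualdi} gives a
bijection $\pi:A\setminus R\to R\setminus A$ such that every
$A\xor\{v,\pi(v)\}$ is a base. For independent sets, first extend the
smaller of $A$ and $R$ to an independent set of the larger one's size,
using elements of the larger. Each added element forms a singleton $P$,
which is a feasible insertion or deletion for $A$. Then apply Brualdi's
theorem to the two sets of equal size, in the matroid truncated to that
size. The resulting swaps are feasible for $A$, because subsets of
independent sets are independent.

The partition has at most $n$ parts. If the gap $\Gamma=\OPT-2F(A)$ is
positive, then~\eqref{eq:exchange} provides a move that gains at least
$\Gamma/n$. The next gap is then at most $(1-2/n)\Gamma$. The gap
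starts at no more than $\OPT$ and never increases, so it ends at no
more than $\epsilon\,\OPT$.
\end{proof}

\section{Conclusion}

With access only to the objective, heterogeneous SH-max has
approximation threshold $\sqrt3-1$ without constraints, and $1/2$ under
cardinality or matroid constraints. Knowing the reference sets changes
neither number. Evaluating the components raises the unconstrained
threshold to $3/4$ and the cardinality-constrained one to $1-1/e$.

Our lower bounds rely on cancellation between different polymatroids,
and they do not settle the homogeneous case. With an objective oracle,
its unconstrained threshold lies between $\sqrt3-1$ and $3/4$, and its
cardinality-constrained threshold lies between $1/2$ and $1-1/e$. We
also leave open the exact dependence of the thresholds on a fixed
number $m$ of reference sets.

\end{document}
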